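\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PS}{\theta_{\mathrm{PS}}}
\newcommand{\eps}{\varepsilon}

\title{One Inequality for Greedy and Lazy Deploy\\ in Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When predictions are performative, each model that a learner deploys changes
the data it will see next. Mendler-D\"unner, Perdomo, Zrnic, and Hardt proved
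that the stochastic gradient method still converges to a stable model, whether
it deploys after every update (greedy deploy) or after many (lazy deploy).

We derive both of their theorems from a single one-step inequality, obtained by
adding a constant to the risk and applying strong convexity three times. For
greedy deploy the inequality becomes a convex combination, and for lazy deploy
it telescopes. The assumptions and step sizes are unchanged. We recover the
greedy bound exactly, and the lazy bound with smaller, explicit constants.
\end{abstract}

\section{Introduction}

A lender that publishes a scoring rule changes how applicants behave, and so
changes the data on which its next rule is trained. Performative
prediction~\cite{PZMH} describes this feedback by letting the data distribution
depend on the deployed model. A model is called stable if it is the best fit to
the data that it induces.

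A learner who sees one example at a time must also choose how often to deploy.
Mendler-D\"unner, Perdomo, Zrnic, and Hardt~\cite{MPZH} gave convergence rates
for two policies, with a separate argument for each. Their greedy analysis
tracks the distance to the stable model. Their lazy analysis first shows that
the updates between two deployments approach the current risk minimizer, and
then controls how the remaining errors accumulate. Both arguments use the
theorem that exact retraining is a contraction~\cite{PZMH}.

We show that there is no need to track the current risk minimizer. It is enough
to have a lower bound on the \emph{value} of the current risk, and completing a
square provides one.

\subsection{Our contributions}

We give a short common proof of the two main theorems of~\cite{MPZH}. In both,
the loss is smooth and strongly convex, the stochastic gradients obey a second
moment bound, and the distribution depends weakly enough on the model. Error
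means expected squared distance to the stable model.

\begin{theorem}[Greedy deploy, informal~\cite{MPZH}]
If the model is deployed after every sample, the error after $k$ deployments is
$O(1/k)$.
\end{theorem}

\begin{theorem}[Lazy deploy, informal~\cite{MPZH}]
Let $\alpha>0$. If round $k$ uses a sufficiently large multiple of
$k^{1.1\alpha}$ samples, the error after $k$ deployments is $O(1/k^{\alpha})$.
\end{theorem}

Our contribution is Lemma~\ref{lem:step}, which bounds the effect of one update
for an arbitrary iterate and an arbitrary deployed model. Taking the two equal
gives the first theorem. Holding the deployed model fixed and summing gives the
second. The inner loop of lazy deploy needs no convergence theorem of its own,
and neither rate estimate uses the contraction of retraining. All proofs appear
in the appendix, and none invokes a result of the papers cited below.

\subsection{Related work}

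The framework and the existence of stable points are due to Perdomo et
al.~\cite{PZMH}. The algorithms, assumptions, and step sizes are those
of~\cite{MPZH}, as is the way we split a geometric sum at the end of the lazy
proof. The shortest account of the greedy bound that we know is the sketch in
the survey of Hardt and Mendler-D\"unner~\cite{HM}. It uses the contraction
theorem and refers to~\cite{MPZH} for the induction and for the lazy analysis.

The closest work in method is that of Drusvyatskiy and Xiao~\cite{DX}. They view
performative algorithms as biased algorithms for the static problem at the
stable point, and they control differences of function values under
distribution shift. They treat greedy methods and their own few-deployment
methods by closely related arguments. Measuring all progress against the stable
point through function values is thus their idea; see also~\cite{CDH,Narang} for
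extensions to drift and to games. We add the completed square, which makes one
inequality strong enough to give both bounds of~\cite{MPZH} as stated.

Among recent papers, Lee and Zrnic~\cite{LZ} bound the regret of greedy and lazy
deploy, in separate propositions, when the environment also drifts. Farina and
Perdomo~\cite{FP} give a short reduction from stability to no-regret learning.
It needs no sensitivity assumption, but it concerns a mixture of the iterates,
whereas the theorems here concern the last iterate.

We also borrow from static optimization. Paying for the second moment of the
gradient with a gap in function values is a standard device~\cite{Gower,Stich}.
Telescoping with steps of order $1/j$, at the price of a harmonic sum, is
familiar from logarithmic regret bounds~\cite{HAK}. Our convex combination is a
rearrangement of the usual induction for the $O(1/k)$ rate~\cite{RSS,MPZH}.

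\section{Preliminaries}

We recall the setting and then record three elementary properties of the risk.

\subsection{The performative setting}

Models lie in a nonempty closed convex set $\Theta\subseteq\R^d$. We write
$\|\cdot\|$ for the Euclidean norm and $\Pi_\Theta$ for the projection onto
$\Theta$. Deploying $\theta$ produces data $z\in\R^m$ with law $\D(\theta)$.
Given a loss $\ell$, the risk of a model $x$ on these data, and its minimizer,
are
\[
R_\theta(x)=\E_{z\sim\D(\theta)}\ell(z;x),
\qquad
G(\theta)=\argmin_{x\in\Theta}R_\theta(x).
\]
Gradients are taken in the model $x$. As in~\cite{MPZH}, expected losses and
expected gradients are understood to be finite.

\begin{definition}[Sensitivity and stability~\cite{PZMH}]
The map $\D(\cdot)$ is \emph{$\eps$-sensitive} if
\[
W_1\big(\D(\theta),\D(\theta')\big)\le\eps\|\theta-\theta'\|
\qquad\text{for all }\theta,\theta'\in\Theta,
\]
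where $W_1$ is the infimum of $\E\|z-z'\|$ over couplings of the two laws. A
model $\PS$ is \emph{performatively stable} if it minimizes $R_{\PS}$ over
$\Theta$.
\end{definition}

\subsection{Population-level facts}

We impose the following conditions, with $\beta,\gamma>0$, for all
$x,y\in\Theta$ and all $z,z'$ in the union of the supports of the distributions
$\D(\theta)$.
\begin{itemize}
\item[(A1)] (\emph{joint smoothness})
$\|\nabla\ell(z;x)-\nabla\ell(z;y)\|\le\beta\|x-y\|$ and
$\|\nabla\ell(z;x)-\nabla\ell(z';x)\|\le\beta\|z-z'\|$.
\item[(A2)] (\emph{strong convexity})
$\ell(z;y)\ge\ell(z;x)+\nabla\ell(z;x)^\top(y-x)+\frac\gamma2\|y-x\|^2$.
\end{itemize}
The first half of (A1) bounds the Taylor remainder of $\ell$ uniformly in $z$,
so $\nabla R_\theta(x)=\E_{z\sim\D(\theta)}\nabla\ell(z;x)$. By (A2), the
minimizer $G(\theta)$ exists and is unique. If $\D(\cdot)$ is $\eps$-sensitive,
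then for all $\theta,\theta',x,y\in\Theta$,
\begin{gather}
R_\theta(y)\ge R_\theta(x)+\nabla R_\theta(x)^\top(y-x)+\tfrac\gamma2\|y-x\|^2,
\label{eq:sc}\\
\nabla R_\theta(G(\theta))^\top(x-G(\theta))\ge0,
\label{eq:opt}\\
\|\nabla R_\theta(x)-\nabla R_{\theta'}(x)\|\le\eps\beta\|\theta-\theta'\|.
\label{eq:shift}
\end{gather}
Here \eqref{eq:sc} is the expectation of (A2), and \eqref{eq:opt} is the
first-order condition at a minimizer. For \eqref{eq:shift}, the second half of
(A1) bounds the left side by $\beta\E\|z-z'\|$ under every coupling of
$\D(\theta)$ and $\D(\theta')$.

\begin{fact}[\cite{PZMH}]\label{fact:exist}
Under (A1) and (A2), an $\eps$-sensitive map with $\eps<\gamma/\beta$ has
exactly one stable point $\PS$.
\end{fact}

We need this fact only so that $\PS$ is defined. Its usual proof is recalled in
Appendix~\ref{app:pop}.

\section{Stochastic optimization results}

The remaining assumption of~\cite{MPZH} concerns the stochastic gradients.
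\begin{itemize}
\item[(A3)] (\emph{second moment bound}) There are $\sigma,L\ge0$ such that, for
all $\theta,x\in\Theta$,
\[
\E_{z\sim\D(\theta)}\|\nabla\ell(z;x)\|^2\le\sigma^2+L^2\|x-G(\theta)\|^2.
\]
\end{itemize}
\emph{From now on we assume (A1)--(A3) and that $\D(\cdot)$ is $\eps$-sensitive
with $\eps<\gamma/\beta$.} We write
\[
\rho=\frac{\eps\beta}{\gamma}<1,
\qquad
\mu=\gamma-\eps\beta=\gamma(1-\rho).
\]

Both algorithms repeat one operation: update an iterate $\varphi$ using a fresh
sample induced by the deployed model $\theta$.\footnote{Updates are projected
onto $\Theta$. The pseudocode of~\cite{MPZH} leaves the projection implicit, and
the proofs there include it.} The following lemma describes its effect.

\begin{lemma}[One-step inequality]\label{lem:step}
Fix $\theta,\varphi\in\Theta$ and $\eta>0$ with $2\eta L^2\le\gamma$. Draw
$z\sim\D(\theta)$, and set
\[
\varphi^+=\Pi_\Theta\big(\varphi-\eta\nabla\ell(z;\varphi)\big),
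\qquad r=\|\varphi-\PS\|,
\qquad p=\rho\|\theta-\PS\|.
\]
Then
\begin{equation}\label{eq:step}
\E\|\varphi^+-\PS\|^2
\le r^2-\eta\gamma\,(r^2-p^2)-\frac{\eta\gamma}{2}(r-p)^2+\eta^2\sigma^2.
\end{equation}
\end{lemma}

Up to noise, an update therefore pulls the iterate toward the ball of radius $p$
around $\PS$. This radius is smaller, by the factor $\rho$, than the distance of
the deployed model from $\PS$.

To prove the lemma (Appendix~\ref{app:step}), we add a constant to $R_\theta$ so
that its value at $\PS$ is $\gamma p^2/2$. The shifted risk lies above a perfect
square. Being nonnegative and strongly convex, it also lies above
$\frac\gamma2\|x-G(\theta)\|^2$, wherever $G(\theta)$ may be. It can thus absorb
the last term of (A3).

\begin{example}
Take a centered version of the Gaussian problem in~\cite{MPZH}:
$\Theta=\R$, $\ell(z;x)=\frac12(z-x)^2$, and
$\D(\theta)=\mathcal N(\eps\theta,\sigma^2)$. Then $\gamma=\beta=L=1$ and
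$\PS=0$. For $\theta,\varphi\ge0$,
\[
\E(\varphi^+)^2=r^2-\eta(r^2-p^2)-\eta(1-\eta)(r-p)^2+\eta^2\sigma^2,
\]
so \eqref{eq:step} is an equality at the largest permitted step, $\eta=1/2$.
\end{example}

\subsection{Greedy deploy}

Starting from a fixed $\theta_1\in\Theta$, greedy deploy releases every iterate:
\[
\theta_{k+1}=\Pi_\Theta\big(\theta_k-\eta_k\nabla\ell(z_k;\theta_k)\big),
\qquad z_k\sim\D(\theta_k).
\]
The next statement is Theorem~3.2 of~\cite{MPZH}, with the same constants.

\begin{theorem}\label{thm:greedy}
With step sizes $\eta_k=(\mu k+8L^2/\mu)^{-1}$, greedy deploy satisfies, for all
$k\ge0$,\footnote{If $k=L=0$, the denominator vanishes and nothing is asserted.}
\[
\E\|\theta_{k+1}-\PS\|^2
\le\frac{\max\{2\sigma^2,\ 8L^2\|\theta_1-\PS\|^2\}}{\mu^2k+8L^2}.
\]
\end{theorem}

The proof in Appendix~\ref{app:greedy} shows where the maximum comes from. After
multiplication by the denominator, each error is at most a convex combination of
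the previous one and $2\sigma^2$.

\subsection{Lazy deploy}

Lazy deploy also starts from a fixed $\theta_1\in\Theta$. In round $k$ it sets
$\varphi_{k,1}=\theta_k$, computes
\[
\varphi_{k,j+1}
=\Pi_\Theta\big(\varphi_{k,j}-\eta_{k,j}\nabla\ell(z_{k,j};\varphi_{k,j})\big),
\qquad z_{k,j}\sim\D(\theta_k),\qquad j=1,\dots,n(k),
\]
and then releases $\theta_{k+1}=\varphi_{k,n(k)+1}$.

\begin{theorem}\label{thm:lazy}
Let $\alpha>0$, and let $n_0\ge1$ be large enough that
\[
c:=\rho^2+\frac{8L^2}{\gamma^2n_0}<1.
\]
With $n(k)\ge n_0k^\alpha$ and $\eta_{k,j}=(\gamma j+8L^2/\gamma)^{-1}$, lazy
deploy satisfies, for all $k\ge1$,
\begin{equation}\label{eq:lazy}
\E\|\theta_{k+1}-\PS\|^2
\le c^k\|\theta_1-\PS\|^2
+\Big(c^{(1-2^{-1/\alpha})k}+\frac{2}{k^{\alpha'}}\Big)
\frac{\sigma^2}{\gamma^2(1-c)},
\end{equation}
where $\alpha'=\alpha(1-1/n_0)$.
\end{theorem}

This implies Theorem~3.3 of~\cite{MPZH}. That theorem has the same form, with
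$c=\rho^2+o(1)$ and $\alpha'=\alpha(1-o(1))$ as $n_0\to\infty$, with
$c^{\Omega(k)}$ in the parentheses, and with the larger numerator
$3(\sigma+\gamma)^2$ in place of $\sigma^2$. The value of $c$ in its proof is at
least $\rho^2+32L^2/(\gamma^2n_0)$, so every $n_0$ admitted there is admitted
here. The informal version follows by using $1.1\alpha$ in place of $\alpha$ and
taking $n_0\ge11$.

For the proof (Appendix~\ref{app:lazy}), we discard the term containing
$(r-p)^2$ in \eqref{eq:step} and divide by $\eta\gamma$. The result telescopes
over a round and directly relates the errors of consecutive deployed models.

\subsection{Discussion}

The proofs in~\cite{MPZH} derive two one-step recursions, one centered at $\PS$
and the other at $G(\theta_k)$, and solve each by induction. The lazy proof must
then change centers. This produces a cross term, which is bounded using the
contraction of $G$, Jensen's inequality, and an AM--GM inequality with an
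auxiliary exponent that is tuned at the end. Our proof has one recursion and one
center, so the second induction and the whole change of centers disappear.

Most of the saving is in the lazy theorem. The known greedy argument was already
short. Its gain is that it no longer needs the contraction of $G$ to handle
(A3), or a recursion of its own.

The small loss in the exponent $\alpha'$ comes only from the discarded square.
Keeping part of that term removes it.

\begin{proposition}\label{prop:sharp}
In Theorem~\ref{thm:lazy}, suppose also that $n_0\ge4$ and $c+1/n_0<1$. Then
\eqref{eq:lazy} holds with $\alpha$ in place of $\alpha'$ and $c+1/n_0$ in place
of $c$.
\end{proposition}

Neither theorem depends on this refinement. We do not claim the exponent as new,
since the lazy regret bound of Lee and Zrnic~\cite{LZ} also has no such loss.

\appendix

\section{Population-level facts: proof}\label{app:pop}

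\begin{proof}[Proof of Fact~\ref{fact:exist}, following~\cite{PZMH}]
Let $x=G(\theta)$ and $y=G(\theta')$. Add \eqref{eq:sc} to its copy with $x$ and
$y$ exchanged, then use \eqref{eq:opt} at both minimizers, and finally
\eqref{eq:shift}:
\begin{align*}
\gamma\|y-x\|^2
&\le\big(\nabla R_\theta(y)-\nabla R_\theta(x)\big)^\top(y-x)\\
&\le\big(\nabla R_\theta(y)-\nabla R_{\theta'}(y)\big)^\top(y-x)
\le\eps\beta\|\theta-\theta'\|\,\|y-x\|.
\end{align*}
Since $\eps\beta<\gamma$, Banach's theorem gives $G$ a unique fixed point.
\end{proof}

The remaining proofs use only that $\PS$ is stable.

\section{The one-step inequality: proof}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Define the shifted risk
\[
F(x)=R_\theta(x)-R_\theta(\PS)+\tfrac\gamma2p^2.
\]
We apply strong convexity \eqref{eq:sc} to $F$ at three base points.

\smallskip\noindent\emph{At $\PS$.}
By \eqref{eq:shift}, $\nabla F(\PS)$ is within distance $\gamma p$ of
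$\nabla R_{\PS}(\PS)$. Since $G(\PS)=\PS$, condition \eqref{eq:opt} then gives
$\nabla F(\PS)^\top(x-\PS)\ge-\gamma p\|x-\PS\|$ for every $x\in\Theta$. Hence
\begin{equation}\label{eq:square}
F(x)\ge\tfrac\gamma2p^2-\gamma p\|x-\PS\|+\tfrac\gamma2\|x-\PS\|^2
=\tfrac\gamma2\big(\|x-\PS\|-p\big)^2\ge0.
\end{equation}

\smallskip\noindent\emph{At $G(\theta)$.}
By \eqref{eq:opt} and $F(G(\theta))\ge0$, we have
$F(\varphi)\ge\frac\gamma2\|\varphi-G(\theta)\|^2$. As $\eta L^2\le\gamma/2$,
assumption (A3) gives
\begin{equation}\label{eq:moment}
\eta^2\E\|\nabla\ell(z;\varphi)\|^2\le\eta^2\sigma^2+\eta F(\varphi).
\end{equation}

\smallskip\noindent\emph{At $\varphi$.}
Comparing with the value $F(\PS)=\frac\gamma2p^2$ gives
\begin{equation}\label{eq:drift}
\nabla F(\varphi)^\top(\varphi-\PS)\ge F(\varphi)+\tfrac\gamma2(r^2-p^2).
\end{equation}

Projection onto $\Theta$ does not increase the distance to $\PS$. Expanding the
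square and inserting \eqref{eq:moment} and \eqref{eq:drift}, we obtain
\begin{align*}
\E\|\varphi^+-\PS\|^2
&\le r^2-2\eta\nabla F(\varphi)^\top(\varphi-\PS)
+\eta^2\E\|\nabla\ell(z;\varphi)\|^2\\
&\le r^2-\eta\gamma(r^2-p^2)-\eta F(\varphi)+\eta^2\sigma^2.
\end{align*}
Finally, $F(\varphi)\ge\frac\gamma2(r-p)^2$ by \eqref{eq:square}.
\end{proof}

Both step size schedules satisfy $8\eta L^2\le\gamma$. Below we apply the lemma
conditionally on the past and then take expectations. The lemma also shows, step
by step, that these expectations are finite. We write
$\Delta_k=\E\|\theta_k-\PS\|^2$.

\section{Greedy deploy: proof}\label{app:greedy}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Take $\varphi=\theta=\theta_k$ in Lemma~\ref{lem:step}, so that $p=\rho r$.
Since
$\gamma(1-\rho^2)+\frac\gamma2(1-\rho)^2=\frac{3+\rho}{2}\mu\ge\frac32\mu$,
\[
\Delta_{k+1}\le\big(1-\tfrac32\mu\eta_k\big)\Delta_k+\eta_k^2\sigma^2.
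\]
Let $w_k=\mu^2k+8L^2$. Then $\eta_k=\mu/w_k$, and $\lambda:=\mu\eta_k/2$
satisfies $0<\lambda\le\frac12$ and $(1-2\lambda)w_k=w_{k-1}$. Multiply the
display by $w_k$ and use $1-3\lambda\le(1-\lambda)(1-2\lambda)$:
\[
w_k\Delta_{k+1}\le(1-\lambda)\,w_{k-1}\Delta_k+\lambda\cdot2\sigma^2.
\]
Thus $w_k\Delta_{k+1}$ never exceeds $\max\{w_0\Delta_1,\,2\sigma^2\}$.
\end{proof}

\section{Lazy deploy: proofs}\label{app:lazy}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
Fix a round $k$. Write $n=n(k)$, $j_0=8L^2/\gamma^2$, $s=\sigma^2/\gamma^2$, and
$b_j=\E\|\varphi_{k,j}-\PS\|^2$, so that $b_1=\Delta_k$ and
$b_{n+1}=\Delta_{k+1}$. Apply Lemma~\ref{lem:step} with $\theta=\theta_k$ and
$\varphi=\varphi_{k,j}$, and drop the term containing $(r-p)^2$. As
$\eta_{k,j}\gamma=1/(j+j_0)$, this reads
\[
(j+j_0)\,b_{j+1}\le(j-1+j_0)\,b_j+\rho^2\Delta_k+\frac{s}{j+j_0}.
\]
Sum over $j=1,\dots,n$ and divide by $n$:
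\begin{equation}\label{eq:round}
\Delta_{k+1}\le\Big(\rho^2+\frac{j_0}{n}\Big)\Delta_k+s\,\frac{1+\log n}{n}.
\end{equation}

It remains to insert the schedule. Write $n=n_0u$ with $u\ge k^\alpha$. Two uses
of $1+\log v\le v$ give
\[
\frac{1+\log n}{n}\le\frac{1+n_0^{-1}\log u}{u}\le u^{1/n_0-1}\le k^{-\alpha'}.
\]
So \eqref{eq:round} implies $\Delta_{k+1}\le c\Delta_k+sk^{-\alpha'}$, and
therefore
\begin{equation}\label{eq:unroll}
\Delta_{k+1}\le c^k\Delta_1+s\sum_{i=1}^kc^{k-i}i^{-\alpha'}.
\end{equation}
The terms with $i>2^{-1/\alpha}k$ have $i^{-\alpha'}\le2k^{-\alpha'}$, because
$0\le\alpha'\le\alpha$. They sum to at most $2k^{-\alpha'}/(1-c)$. The other
terms have $i^{-\alpha'}\le1$ and $k-i\ge(1-2^{-1/\alpha})k$, so they sum to at
most $c^{(1-2^{-1/\alpha})k}/(1-c)$. This proves \eqref{eq:lazy}.
\end{proof}

Both theorems are now proved. We close with the optional refinement.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
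Keep the notation above, and put $\delta=1/n_0\le\frac14$, $t=j+j_0$, and
$q=(1+\delta)\rho^2\Delta_k$. Note that $q\le b_1$, since $c+\delta<1$. In
\eqref{eq:step}, use
$\frac12(r-p)^2\ge2\delta(r-p)^2\ge\delta(r^2-2p^2)$. As
$1+2\delta\le(1+\delta)^2$, we get
\[
t\,(b_{j+1}-q)\le(t-1-\delta)(b_j-q)+s/t.
\]
Let $x_j=\max\{b_j-q,0\}$. The first term on the right is at most
$(1-\delta/t)(t-1)x_j$. This is immediate if $b_j\ge q$; otherwise $j\ge2$ and
the term is negative. Hence
\[
t\,x_{j+1}\le\Big(1-\frac\delta t\Big)(t-1)x_j+\frac\delta t\cdot\frac s\delta.
\]
This is again a convex combination, so
$(n+j_0)x_{n+1}\le\max\{j_0\Delta_k,\,s/\delta\}$. It follows that
\[
\Delta_{k+1}\le q+\frac{j_0\Delta_k+n_0s}{n}\le(c+\delta)\Delta_k+sk^{-\alpha}.
\]
Now continue from \eqref{eq:unroll}, with $c+\delta$ and $\alpha$ in place of $c$
and $\alpha'$.
\end{proof}

\end{document}
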